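# The Exact Whitening Rate of Coupling-based Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupling flow with random rotations can only fit its data if it maps the covariance to the identity. Draxler, Schnörr and Köthe [1] proved that the corresponding part $\mathcal S$ of the maximum likelihood loss decays geometrically when blocks are fitted one at a time. Their rate always exceeds $1/2$, and it certifies accuracy $\varepsilon$ only after at least $e^{2\mathcal S}\log(\mathcal S/\varepsilon)$ blocks. We determine the true rate. In every even dimension $D\ge6$ and for every normalized covariance other than the identity, the expected value of $\mathcal S$ after $L$ blocks is of exact order $\rho_D^L$, where

$$\rho_D=\frac{D(D-2)}{2(D-1)(D+2)}<\frac12 .$$

The worst-case depth is $(2\mathcal S+\log(1/\varepsilon))/\log2$, up to an additive absolute constant. We also show that two jointly chosen blocks almost surely whiten every covariance exactly, which matches the known lower bound.

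## 1 Introduction

Coupling flows such as RealNVP [7] and Glow [8] are built from blocks that mix the coordinates and then update one half of them given the other half. They are trained by minimizing a Kullback–Leibler (KL) divergence. We ask how much of this loss a given number of blocks can remove.

The starting point is the analysis in [1] of the *non-Standardness* $\mathcal S$, the part of the loss that depends only on the mean and covariance. Its main result, Theorem 3, considers $L$ blocks with independent random rotations, each fitted optimally to the output of its predecessor. It gives

$$\mathbb E[\mathcal S(\Sigma_L)]\le\gamma(\mathcal S)^L\,\mathcal S,\qquad \mathcal S=\mathcal S(\Sigma),\tag{1}$$

with an explicit $\gamma(\mathcal S)<1$. This rate satisfies $\gamma(\mathcal S)\ge1-\frac12e^{-2\mathcal S}$ (Appendix A.5), so the guarantee weakens quickly as the initial loss grows. The experiments in [1] converge faster than (1) predicts, and a gap remains even at small loss.

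We close this gap with the following results:

- A single block contracts the relative Fisher information of the Gaussian approximation by the factor $\rho_D$ in expectation. This holds for all covariances, and the factor is optimal (Theorem 1).
- The procedure of [1] converges at exactly the rate $\rho_D$, whatever the initial covariance (Theorem 2).
- The required depth is linear in the initial loss, and we find its worst case up to an additive constant (Corollary 1).
- If blocks may cooperate, the right-hand side of (1) can be replaced by zero for $L\ge2$ (Theorem 3).

For example, to reduce $\mathcal S=10$ to $10^{-3}$, the bound (1) asks for more than $4\cdot10^9$ blocks. Theorem 2 shows that $40$ blocks of the same procedure suffice.

## 2 Related work

Coupling flows are universal in several senses [3, 4, 6]. These results do not determine the whitening rate under random rotations.

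The closest work is [1], whose model and block-wise procedure we adopt unchanged. Draxler et al. [2] restate (1) as an approximate bound $2^{-L}\mathcal S$ in the regime $\mathcal S\ll1\ll D$. Our upper bound needs neither small loss nor large dimension, has a smaller rate, and is matched from below.

For exact representation, Koehler, Mehta and Risteski [4] showed that 47 linear couplings with alternating halves produce every matrix of positive determinant. Urschel [5] lowered this to the optimal number six and deduced that six layers represent every Gaussian. With random rotations, at least two blocks are needed for a Gaussian [2]. Theorem 3 shows that two suffice, both for alternating halves and for random rotations.

Several of our tools are classical. Controlling a KL divergence through the decay of Fisher information goes back to the logarithmic Sobolev inequality [9] and the Bakry–Émery method [10]. The entrywise product of a positive definite matrix with its inverse has unit row sums, as exploited by Fiedler [11]. The equality of the spectra of $XY$ and $YX$ serves as an obstruction in [4, 5], and we use it for a construction. Solving an inverse eigenvalue problem by Brouwer's theorem is an idea of Hadeler [12].

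## 3 Coupling-based normalizing flows

Let $D=2n$. The coordinates are divided into the *passive* set $p=\{1,\dots,n\}$ and the *active* set $a=\{n+1,\dots,D\}$. As in [1], we study affine-linear blocks

$$x\mapsto R\,N(T)\,Qx+u,\qquad N(T)=\begin{pmatrix}I&0\\T&I\end{pmatrix}.\tag{2}$$

The rotation $Q$ is drawn from the Haar measure on $O(D)$, independently for each block, and is not trained. The trainable parameters are $T\in\mathbb R^{n\times n}$, the positive diagonal matrix $R$, and the shift $u$. The usual coupling architectures with ActNorm can represent (2), see [1, Appendix C]. Our upper bounds therefore apply to all of them.

We use the same preprocessing as [1].

**Assumption 1.** The data are centered, and their covariance $\Sigma$ is positive definite with $\operatorname{tr}\Sigma=D$.

By [1, Proposition 1], the KL divergence from the data to $\mathcal N(0,I)$ equals $\mathcal G+\mathcal S$. The *non-Gaussianity* $\mathcal G$ is the divergence from the data to $\mathcal N(0,\Sigma)$, and

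$$\mathcal S(\Sigma)=-\tfrac12\log\det\Sigma=\tfrac12\sum_{i=1}^D(\lambda_i-1-\log\lambda_i),$$

where the $\lambda_i$ are the eigenvalues of $\Sigma$. Invertible affine maps leave $\mathcal G$ unchanged. For Gaussian data, $\mathcal S$ is the whole loss.

## 4 Whitening in terms of conditional variances

Write $\Sigma_0=Q\Sigma Q^\top$ and $M(C)=\operatorname{Diag}(C)^{-1/2}C\operatorname{Diag}(C)^{-1/2}$. By [1, Proposition 2], the block (2) that minimizes the non-Standardness has centered output with covariance

$$\Sigma_1=M(\Sigma_{0,pp})\oplus M\big(\Sigma_{0,aa}-\Sigma_{0,ap}\Sigma_{0,pp}^{-1}\Sigma_{0,pa}\big).\tag{3}$$

Thus Assumption 1 is preserved, and $\mathcal S(\Sigma_1)\le\mathcal S(\Sigma)$ for every $Q$. *Block-wise training* iterates (3) with fresh rotations and produces $\Sigma_1,\Sigma_2,\dots$

We track this iteration through the quantity

$$\mathcal F(\Sigma)=\operatorname{tr}\Sigma^{-1}-D=\sum_{i=1}^D\frac{(\lambda_i-1)^2}{\lambda_i}.$$

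It is the Fisher information of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$. Throughout, *absolute* constants and those hidden in $O(\cdot)$ do not depend on $D$, $L$ or $\Sigma$, unless stated otherwise.

**Proposition 1** (Proof in Appendix A.1). *Under Assumption 1,*

$$2\mathcal S\le\mathcal F\le e\,(e^{2\mathcal S}-1).$$

*If $\mathcal S\le1$, then also $\mathcal F=4\mathcal S\,(1+O(\sqrt{\mathcal S}))$.*

The advantage of $\mathcal F$ is that it splits over coordinates. Let $x\sim\mathcal N(0,\Sigma_0)$ be an auxiliary Gaussian vector. For $i\notin U$, let $v_i(U)$ be the variance of $x_i$ given $(x_j)_{j\in U}$. Let $v_i^*$ be its variance given all other coordinates.

**Proposition 2** (Proof in Appendix A.1). *For every rotation $Q$,*

$$\mathcal F(\Sigma_1)=\sum_{i\in p}\left(\frac{v_i(\emptyset)}{v_i(p\setminus\{i\})}-1\right)+\sum_{i\in a}\left(\frac{v_i(p)}{v_i^*}-1\right).\tag{4}$$

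This formula explains why a block removes about half of $\mathcal F$. Reveal the other coordinates one by one, so that the variance of $x_i$ drops from $v_i(\emptyset)$ to $v_i^*$ in $D-1$ steps. A passive coordinate is charged for the first $n-1$ steps, and an active coordinate for the last $n-1$. Neither is charged for the middle step, which is the source of the factor $(D-2)/(D-1)$ in $\rho_D$.

## 5 Exact convergence rate

We first treat one block, then a deep flow trained block-wise, and finally jointly chosen blocks.

### 5.1 Single block guarantee

**Theorem 1** (Proof in Appendix A.2). *Let $D\ge6$ be even and let Assumption 1 hold. Then*

$$\rho_D\,\mathcal F(\Sigma)-\frac{9}{4D}\mathcal F(\Sigma)^2\ \le\ \mathbb E[\mathcal F(\Sigma_1)]\ \le\ \rho_D\,\mathcal F(\Sigma).$$

The upper bound holds however ill-conditioned $\Sigma$ is. The lower bound shows that $\rho_D$ cannot be replaced by a smaller number. The factor increases from $\rho_6=3/10$ to its limit $1/2$.

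### 5.2 Deep network guarantee

Our main result is that **the rate $\rho_D$ is exact for every input**.

**Theorem 2** (Proof in Appendix A.4). *There are absolute constants $c_0,C_0>0$ with the following property. Let $D\ge6$ be even, let $\Sigma\ne I$ satisfy Assumption 1, and write $\mathcal S=\mathcal S(\Sigma)$ and $\mathcal F=\mathcal F(\Sigma)$. Then, for all $L\ge0$:*

*(a) With a constant $c(\Sigma)>0$ that does not depend on $L$,*

$$c(\Sigma)\,\rho_D^L\ \le\ \mathbb E[\mathcal S(\Sigma_L)]\ \le\ \tfrac12\,\mathcal F\rho_D^L\ \le\ \tfrac e2\,(e^{2\mathcal S}-1)\,\rho_D^L .$$

*(b) If $\mathcal F\le c_0D$, then*

$$\mathbb E[\mathcal S(\Sigma_L)]\ge c_0\min\{1,\ \mathcal F\rho_D^L\}.$$

*(c) If $\mathcal S\le c_0$, then*

$$\left|\frac{\mathbb E[\mathcal S(\Sigma_L)]}{\mathcal S\,\rho_D^L}-1\right|\le C_0\sqrt{\mathcal S}.$$

In contrast to (1), the data affect only the prefactor. That prefactor exceeds $\mathcal S$, so (1) can be the smaller bound at small depth. Part (b) shows that it has the right size, and part (c) gives the leading constant at small loss.

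Let $L_\varepsilon(\Sigma)$ be the least $L$ with $\mathbb E[\mathcal S(\Sigma_L)]\le\varepsilon$.

**Corollary 1** (Proof in Appendix A.5). *In the setting of Theorem 2, if $\mathcal F\le c_0D$ and $0<\varepsilon<c_0\min\{1,\mathcal F\}$, then*

$$L_\varepsilon(\Sigma)=\frac{\log(\mathcal F/\varepsilon)}{\log(1/\rho_D)}+O(1).$$

*For $s\ge1$ and $0<\varepsilon<c_0$, the worst case over all even $D\ge6$ and all $\Sigma$ with $\mathcal S(\Sigma)\le s$ is*

$$\sup L_\varepsilon(\Sigma)=\frac{2s+\log(1/\varepsilon)}{\log2}+O(1).$$

*Both error terms are bounded by an absolute constant.*

Two dimensions are excluded above. For $D=2$, formula (3) gives $\Sigma_1=I$. For $D=4$, we obtain the upper bounds of Theorems 1 and 2(a) with $1/3$ in place of $\rho_4=2/9$, and we do not claim that this is sharp.

### 5.3 Joint training guarantee

The lower bounds above concern blocks fitted in isolation. If the first block may prepare the covariance for the second, **whitening finishes after two blocks**.

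**Theorem 3** (Proof in Appendix A.6). *Let $D=2n$ and $Q_1,Q_2\in O(D)$, and suppose that $(Q_2)_{pa}$ is invertible. For every positive definite $\Sigma$ there are matrices $T_1,T_2$ and positive diagonal matrices $\Lambda_1,\Lambda_2$ such that*

$$F=\begin{pmatrix}I&0\\T_2&\Lambda_2\end{pmatrix}Q_2\begin{pmatrix}I&0\\T_1&\Lambda_1\end{pmatrix}Q_1\qquad\text{satisfies}\qquad F\Sigma F^\top=I .$$

*The condition on $Q_2$ holds almost surely under the Haar measure. It also holds for the permutation that swaps the two halves.*

Both factors have the form (2), and the passive coordinates need no rescaling. Further blocks with identity couplings keep the covariance at $I$. One block almost surely fails when $D\ge4$ and $\Sigma$ is not a multiple of $I$, see [2] or Lemma 5 below. The theorem concerns representation only, and the weights we construct can be exponentially large in $D$.

## 6 Conclusion

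For even $D\ge6$, block-wise whitening with random rotations converges at exactly the rate $\rho_D$. The initial covariance causes a delay that is at most logarithmic in $\mathcal F$, and hence at most linear in the loss. This gives a rigorous form, valid at arbitrary loss, of the rule of thumb in [1] that each block halves the non-Standardness. Jointly chosen blocks reach zero at the smallest possible depth.

We have not addressed the non-Gaussianity. The sharp one-block factor for $D=4$ remains open, as does the question whether two blocks suffice with well-conditioned weights.

## Appendix A: Detailed proofs

We abbreviate $\rho=\rho_D$, $\mathcal F_l=\mathcal F(\Sigma_l)$ and $\mathcal S_l=\mathcal S(\Sigma_l)$. We use two standard facts about a Gaussian vector with covariance $C$:

- The covariance of the coordinates in $U$, given all others, is the Schur complement $((C^{-1})_{UU})^{-1}$.
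- Conditioning on more coordinates decreases the covariance in the positive semidefinite order.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The first inequality is

$$2\mathcal S=\sum_i\log(1/\lambda_i)\le\sum_i(1/\lambda_i-1)=\mathcal F .$$

For the second, put $h(\lambda)=\lambda-1-\log\lambda\ge0$. For $y\ge-1$,

$$e^y-1-y=y^2\int_0^1(1-t)e^{ty}\,dt\ge y^2\int_0^1(1-t)e^{-t}\,dt=\frac{y^2}{e}.$$

Taking $y=\lambda-1$ and dividing by $\lambda$ gives $(\lambda-1)^2/\lambda\le e\,(e^{h(\lambda)}-1)$. Now sum over the eigenvalues and use that $t\mapsto e^t-1$ is superadditive on $[0,\infty)$.

If $\mathcal S\le1$, then $h(\lambda_i)\le2\mathcal S\le2$ confines all eigenvalues to a fixed compact subset of $(0,\infty)$. On this set, $h(\lambda)$ is comparable to $(\lambda-1)^2$, and

$$(\lambda-1)^2/\lambda=2h(\lambda)\big(1+O(|\lambda-1|)\big).$$

Hence $|\lambda_i-1|=O(\sqrt{\mathcal S})$, and summing proves the last claim. ∎

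*Proof of Proposition 2.* For positive definite $C$ we have $\operatorname{tr}M(C)^{-1}=\sum_iC_{ii}(C^{-1})_{ii}$. For the passive block of (3), $C_{ii}=v_i(\emptyset)$ and $(C^{-1})_{ii}=1/v_i(p\setminus\{i\})$. For the active block, $C_{ii}=v_i(p)$ and $(C^{-1})_{ii}=1/v_i^*$. ∎

### A.2 Proof of Theorem 1

Let $P=\Sigma_0^{-1}$, and set

$$z_i=(\Sigma_0)_{ii}P_{ii}-1=\frac{v_i(\emptyset)}{v_i^*}-1,\qquad \bar z=\frac{\mathcal F}{D+2}.$$

The law of $\Sigma_0$ is invariant under orthogonal conjugation, and in particular under relabeling the coordinates.

#### A.2.1 Moments of the full variance ratio

**Lemma 1.** *We have*

$$\mathbb E[z_1]=\bar z,\qquad \mathbb E[z_1^2]\le9\bar z^2,\qquad \mathbb E[z_1^3]\le225\,\bar z^3,\qquad \mathbb E[z_1z_2]\le\frac{D(D+2)}{D^2-1}\bar z^2 .$$

*Proof.* We may take $\Sigma$ diagonal. Since the rows of $Q$ are unit vectors,

$$z_i=\sum_{j<k}w_{jk}Q_{ij}^2Q_{ik}^2,\qquad w_{jk}=\frac{\lambda_j}{\lambda_k}+\frac{\lambda_k}{\lambda_j}-2\ge0 .$$

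The weights sum to $\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}-D^2=D\mathcal F$. For $j\ne k$, the moments of the uniform distribution on the sphere are

$$\mathbb E[Q_{1j}^{2r}Q_{1k}^{2r}]=\frac{((2r-1)!!)^2}{D(D+2)\cdots(D+4r-2)}\le\frac{((2r-1)!!)^2}{(D(D+2))^r},$$

with equality for $r=1$. This gives the mean. Minkowski's inequality with $r=2,3$ gives the next two bounds.

Given the first row $q$, the second row is uniform on the unit sphere of $q^\perp$. With $\Pi=I-qq^\top$,

$$\mathbb E[Q_{2j}^2Q_{2k}^2\mid q]=\frac{\Pi_{jj}\Pi_{kk}+2\Pi_{jk}^2}{(D-1)(D+1)}=\frac{1-q_j^2-q_k^2+3q_j^2q_k^2}{D^2-1}\le\frac1{D^2-1}.$$

Here we used $3q_j^2q_k^2\le(q_j^2+q_k^2)^2\le q_j^2+q_k^2$. Therefore $\mathbb E[z_2\mid q]\le D\mathcal F/(D^2-1)$, which proves the last bound. ∎

#### A.2.2 Reduction to two coordinates

Fix $J=\{3,\dots,n+1\}$, a set of $n-1$ indices. Define the following $2\times2$ matrices:

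- $A$ and $B$ are the upper left corners of $\Sigma_0$ and $P$.
- $K$ is the covariance of $(x_1,x_2)$ given $x_J$, and $H=K^{-1}$.
- $X=A-K$ and $Y=B-H$.

The matrix $B^{-1}$ is the covariance of $(x_1,x_2)$ given all other coordinates. Hence $B^{-1}\preceq K\preceq A$, and $X$ and $Y$ are positive semidefinite.

Define $\alpha,\delta,\beta\ge0$ by

$$1+\alpha=\frac{v_1(\emptyset)}{v_1(J)}=\frac{A_{11}}{K_{11}},\qquad 1+\delta=\frac{v_1(J)}{v_1(J\cup\{2\})}=K_{11}H_{11},\qquad 1+\beta=\frac{v_1(J\cup\{2\})}{v_1^*}=\frac{B_{11}}{H_{11}}.$$

By relabeling, each passive term of (4) has the law of $\alpha$, and each active term has the law of $\beta$. Thus

$$\mathbb E[\mathcal F_1]=n\,\mathbb E[\alpha+\beta].\tag{5}$$

We have $1+z_1=(1+\alpha)(1+\delta)(1+\beta)$ and $X_{11}Y_{11}=(1+\delta)\alpha\beta$. Expanding gives

$$z_1=(\alpha+\beta)+\delta+\delta(\alpha+\beta)+X_{11}Y_{11}.\tag{6}$$

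In particular $\alpha+\beta\le z_1$. This already yields $\mathbb E[\mathcal F_1]\le\frac{D}{2(D+2)}\mathcal F$, which is the factor $1/3$ claimed for $D=4$. For the sharp factor we need the contribution of the middle step $\delta$.

**Lemma 2.** *For $n\ge2$,*

$$\mathbb E[\delta]=\frac{\bar z}{D-1}-\frac{\mathbb E[X_{11}Y_{11}]+n\,\mathbb E[X_{12}Y_{12}]}{n-1}.$$

*Proof.* Every invertible symmetric matrix $C$ satisfies $\sum_jC_{1j}(C^{-1})_{1j}=1$. We apply this to four matrices:

| $C$ | size | upper left corner of $C$ | upper left corner of $C^{-1}$ |
|---|---|---|---|
| $\Sigma_0$ | $2n$ | $A$ | $B$ |
| $\Sigma_0$ restricted to $\{1,2\}\cup J$ | $n+1$ | $A$ | $H$ |
| $P$ restricted to the complement of $J$ | $n+1$ | $B$ | $K$ |
| $K$ | $2$ | $K$ | $H$ |

In each case, swapping the labels $j$ and $2$ shows that all terms with $j\ne1$ have the same expectation. Hence

$$\begin{aligned}
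\mathbb E[A_{11}B_{11}+(2n-1)A_{12}B_{12}]&=1,\\
\mathbb E[A_{11}H_{11}+nA_{12}H_{12}]&=1,\\
\mathbb E[K_{11}B_{11}+nK_{12}B_{12}]&=1,\\
\mathbb E[K_{11}H_{11}+K_{12}H_{12}]&=1.
\end{aligned}$$

Add the first and last equations and subtract the other two. The result is

$$\mathbb E[X_{11}Y_{11}]+n\,\mathbb E[X_{12}Y_{12}]+(n-1)\,\mathbb E[A_{12}B_{12}-K_{12}H_{12}]=0 .$$

The first equation also says that $\mathbb E[A_{12}B_{12}]=-\bar z/(D-1)$. The last says that $\mathbb E[K_{12}H_{12}]=-\mathbb E[\delta]$. Substituting proves the lemma. ∎

**Lemma 3.** *We have $-\mathbb E[X_{11}Y_{11}]\le\mathbb E[X_{12}Y_{12}]\le\frac13\mathbb E[X_{11}Y_{11}]$.*

*Proof.* For $O\in SO(2)$, replacing $Q$ by $(O\oplus I)Q$ preserves its law and replaces $(X,Y)$ by $(OXO^\top,OYO^\top)$. It therefore suffices to fix positive semidefinite $X,Y$ and average over $O$.

By bilinearity and the spectral theorem, we may assume that $X$ and $Y$ are orthogonal projections onto lines at some angle $\omega$. With $t$ uniform on $[0,2\pi]$, the averages of $X_{11}Y_{11}$ and $X_{12}Y_{12}$ are

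$$\mathbb E[\cos^2t\,\cos^2(t+\omega)]=\frac{2+\cos2\omega}{8},\qquad \tfrac14\mathbb E[\sin2t\,\sin(2t+2\omega)]=\frac{\cos2\omega}{8}.$$

Both inequalities follow from $|\cos2\omega|\le1$. ∎

#### A.2.3 Completing the proof

Take expectations in (6) and insert Lemma 2. This gives the exact formula

$$\mathbb E[\alpha+\beta]=\frac{D-2}{D-1}\,\bar z-\Delta,\tag{7}$$

where

$$\Delta=\mathbb E[\delta(\alpha+\beta)]+\frac{(n-2)\,\mathbb E[X_{11}Y_{11}]-n\,\mathbb E[X_{12}Y_{12}]}{n-1}.$$

For $n\ge3$ we have $n-2\ge n/3$, so the upper bound in Lemma 3 gives $\Delta\ge0$. The lower bound in Lemma 3 gives $\Delta\le\mathbb E[\delta(\alpha+\beta)+2X_{11}Y_{11}]$. Moreover, by (6),

$$z_1^2\ge\big(\delta+(1+\delta)(\alpha+\beta)\big)^2\ge2\delta(\alpha+\beta)+4(1+\delta)\alpha\beta=2\delta(\alpha+\beta)+4X_{11}Y_{11}.$$

With Lemma 1 we conclude that

$$0\le\Delta\le\tfrac12\mathbb E[z_1^2]\le\tfrac92\bar z^2.\tag{8}$$

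By (5) and (7), $\mathbb E[\mathcal F_1]=\rho\mathcal F-n\Delta$. Finally, $\frac92n\bar z^2\le\frac{9}{4D}\mathcal F^2$. ∎

### A.3 Second moment after a single block

The lower bounds in Theorem 2 require control of the fluctuations of $\mathcal F_1$.

**Lemma 4.** *Let $D\ge6$ be even and let Assumption 1 hold.*

*(i) We have $\mathbb E[\mathcal F_1^2]\le\big(\frac14+12\sqrt{(1+\mathcal F)/D}\big)\mathcal F^2$.*

*(ii) There are absolute constants $s_0\in(0,1]$ and $\theta\in(0,1)$ such that $\mathcal S\le s_0$ implies $\mathbb E[\mathcal F_1^2]\le\theta\rho\,\mathcal F^2$.*

*Proof of (i).* Let $\xi_i\ge0$ be the $i$th term of (4). Put $r_i(U)=(v_i(\emptyset)-v_i(U))/v_i^*$. This lies in $[0,z_i]$ and increases with $U$. Moreover,

$$\xi_i\le r_i(p\setminus\{i\})\quad(i\in p),\qquad \xi_i=z_i-r_i(p)\quad(i\in a).$$

In particular $\xi_i\le z_i$, so $\sum_i\mathbb E[\xi_i^2]\le9D\bar z^2$.

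For the mixed terms, write $r_1=r_1(J)$, $r_2=r_2(J)$, $r_1'=r_1(J\cup\{2\})$ and $r_2'=r_2(J\cup\{1\})$. There are four types of ordered pairs $i\ne j$, and each occurs at most $n^2$ times. We relabel the pair as $(1,2)$ and the passive set as in the table, and use monotonicity of $r_i(\cdot)$.

| type | passive set | bound on $\xi_1\xi_2$ |
|---|---|---|
| passive, passive | $\{1,2\}\cup(J\setminus\{3\})$ | $r_1'r_2'$ |
| passive, active | $\{1\}\cup J$ | $r_1(z_2-r_2')$ |
| active, passive | $\{2\}\cup J$ | $(z_1-r_1')r_2$ |
| active, active | $J\cup\{n+2\}$ | $(z_1-r_1)(z_2-r_2)$ |

The four bounds are nonnegative. Their sum is $z_1z_2+d_1d_2$, where $d_i=r_i'-r_i\in[0,z_i]$. Hence

$$\mathbb E[\mathcal F_1^2]\le9D\bar z^2+n^2\,\mathbb E[z_1z_2]+n^2\,\mathbb E[d_1d_2].$$

By (6), $d_1=\delta(1+\beta)\le z_1-\alpha-\beta$. So (7) and (8) give

$$\mathbb E[d_1]\le\frac{\bar z}{D-1}+\frac92\bar z^2\le\frac{9(1+\mathcal F)}{2D}\,\bar z .$$

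We have $d_1d_2\le\sqrt{d_1}\cdot\sqrt{z_1}\,z_2$, and Hölder's inequality gives $\mathbb E[z_1z_2^2]\le\mathbb E[z_1^3]$. By Cauchy–Schwarz and Lemma 1,

$$\mathbb E[d_1d_2]\le15\,\bar z^2\sqrt{\frac{9(1+\mathcal F)}{2D}} .$$

Insert this and the last bound of Lemma 1, and use $D^3\le(D+2)(D^2-1)$. We obtain

$$\mathbb E[\mathcal F_1^2]\le\Big(\frac9D+\frac14+8\sqrt{(1+\mathcal F)/D}\Big)\mathcal F^2 .$$

Since $9/D\le4/\sqrt D$ for $D\ge6$, this proves (i).

*Proof of (ii).* If $\mathcal S\le1$, then $\mathcal F\le e^3$ by Proposition 1. As $\rho_D\to1/2$, part (i) gives the claim with $\theta=3/4$ for all sufficiently large $D$. It remains to treat each of the finitely many other dimensions. So we fix $D$, and let $O(\cdot)$ depend on it.

Write $\Sigma=I+tW$ with $t>0$ and with $W$ symmetric, traceless and of Frobenius norm one. Then $t\to0$ as $\mathcal S\to0$. To first order in $t$, the map (3) deletes the diagonal and the two off-diagonal blocks of $tQWQ^\top$. Hence, uniformly in $W$ and $Q$,

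$$\mathcal F=t^2+O(t^3),\qquad \mathcal F_1=t^2\zeta_W(Q)+O(t^3).$$

Here $\zeta_W(Q)\in[0,1]$ is the sum of $(QWQ^\top)_{ij}^2$ over all ordered pairs $i\ne j$ in the same half. Letting $t\to0$ in Theorem 1 shows that $\mathbb E[\zeta_W]=\rho$.

The function $\zeta_W$ is continuous and does not change when a row of $Q$ changes sign. It therefore takes all its values on the connected group $SO(D)$. Its range is thus an interval, which contains the mean $\rho\in(0,1)$. So $\zeta_W(1-\zeta_W)>0$ on a nonempty open set, and $\mathbb E[\zeta_W^2]<\rho$.

By compactness, $\max_W\mathbb E[\zeta_W^2]<\rho$. Since $\mathbb E[\mathcal F_1^2]/\mathcal F^2=\mathbb E[\zeta_W^2]+O(t)$, the claim follows for small $t$. ∎

### A.4 Proof of Theorem 2

**Upper bounds in (a).** Each $\Sigma_l$ satisfies Assumption 1 and is independent of the next rotation. Theorem 1 therefore gives $\mathbb E[\mathcal F_L]\le\rho^L\mathcal F$. Both upper bounds now follow from Proposition 1.

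**Part (c).** Let $\mathcal S\le s_0$. Then $\mathcal S_l\le\mathcal S\le s_0$ for all $l$ and all rotations, so Lemma 4(ii) gives $\mathbb E[\mathcal F_l^2]\le(\theta\rho)^l\mathcal F^2$. Since $9/(4D\rho)\le2$, the lower bound of Theorem 1 yields

$$\rho^{-(l+1)}\mathbb E[\mathcal F_{l+1}]\ge\rho^{-l}\mathbb E[\mathcal F_l]-2\theta^l\mathcal F^2 .$$

Summing over $l$, we find

$$\mathcal F-\frac{2\mathcal F^2}{1-\theta}\le\rho^{-L}\mathbb E[\mathcal F_L]\le\mathcal F .$$

Proposition 1 and $\mathcal S_L\le\mathcal S$ give $4\mathcal S_L=\mathcal F_L(1+O(\sqrt{\mathcal S}))$ and $\mathcal F=4\mathcal S(1+O(\sqrt{\mathcal S}))$. This proves (c).

In particular, there is an absolute $s_1>0$ such that

$$\mathcal S\le s_1\quad\Longrightarrow\quad\mathbb E[\mathcal S_L]\ge\tfrac18\mathcal F\rho^L\quad\text{for all }L.\tag{9}$$

**Lower bound in (a).** We first check that the iteration does not terminate.

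**Lemma 5.** *If $D\ge4$ and $\Sigma$ is not a multiple of $I$, then almost surely no block (2) maps $\Sigma$ to $I$.*

*Proof.* Let $q_1,q_2$ be the first two rows of $Q$. Almost surely $q_1$ is not an eigenvector of $\Sigma$, so $\Sigma q_1$ has a nonzero component in $q_1^\perp$. Given $q_1$, the row $q_2$ is uniform on the unit sphere of $q_1^\perp$. Hence $q_2^\top\Sigma q_1\ne0$ almost surely. Coordinates 1 and 2 are passive, so the block only rescales and shifts them, and they stay correlated. ∎

By induction, $\mathcal F_l>0$ almost surely for every $l$. Since $\mathbb E[\mathcal S_l]\to0$, we can fix $l$ such that $\mathcal S_l\le s_1$ with positive probability. Applying (9) conditionally on $\Sigma_l$ gives, for $L\ge l$,

$$\mathbb E[\mathcal S_L]\ge\tfrac18\,\rho^{L-l}\,\mathbb E\big[\mathcal F_l\mathbf 1_{\{\mathcal S_l\le s_1\}}\big].$$

The last expectation is positive. The finitely many $L<l$ are covered by decreasing the constant.

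**Part (b).** We first treat $D\ge D_0$, for an absolute $D_0$ chosen below. The idea is to discard the trajectories on which $\mathcal F_l$ decays unusually slowly. Put

$$b_l=100\,(3/4)^l\mathcal F,\qquad E_l=\{\mathcal F_j\le b_j\text{ for all }j\le l\},$$

$$U_l=\frac{\mathcal F_l\,\mathbf 1_{E_l}}{\rho^l\mathcal F},\qquad V_{l+1}=\frac{\mathcal F_{l+1}\mathbf 1_{E_l}}{\rho^{l+1}\mathcal F}.$$

Then $U_0=1$ and $\mathbb E[U_l]\le1$, and $U_l\le V_l$ for $l\ge1$.

Condition on the first $l$ rotations and apply Theorem 1 and Lemma 4(i). Since $\rho\ge3/10$ and $1/(4\rho^2)=1+O(1/D)$, there is an absolute $C_1$ such that

$$\mathbb E[V_{l+1}]\ge\mathbb E[U_l]-\frac{8b_l}{D},\qquad \mathbb E[V_{l+1}^2]\le\exp\Big(\frac{C_1}{\sqrt D}+C_1\sqrt{\frac{b_l}{D}}\Big)\,\mathbb E[U_l^2].\tag{10}$$

Choose $D_0$ such that $\eta:=e^{C_1/\sqrt D}\le6/5$ for $D\ge D_0$. Choose $c_0\le1$ so small that $\mathcal F\le c_0D$ implies

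$$\sum_{l\ge0}\frac{8b_l}{D}\le\frac14,\qquad \sum_{l\ge0}C_1\sqrt{\frac{b_l}{D}}\le\log2 .$$

Iterating the second bound in (10) shows that $\mathbb E[U_l^2]$ and $\mathbb E[V_l^2]$ are at most $2\eta^l$.

If $V_l\ne U_l$, then $V_l>b_l/(\rho^l\mathcal F)\ge100\,(3/2)^l$. Therefore

$$\mathbb E[V_l-U_l]\le\frac{\mathbb E[V_l^2]}{100\,(3/2)^l}\le\frac1{50}\Big(\frac45\Big)^l .$$

These terms sum to less than $1/4$. With the first bound in (10), we obtain $\mathbb E[U_L]\ge1/2$ for every $L$.

Now put $y=\rho^L\mathcal F$. By Proposition 1 and $\log(1+t)\ge t/(1+t)$,

$$\mathcal S_L\ge\frac12\log\Big(1+\frac{\mathcal F_L}{e}\Big)\ge\frac12\,\frac{yU_L}{e+yU_L}.$$

Cauchy–Schwarz then gives

$$\mathbb E[\mathcal S_L]\ge\frac y2\cdot\frac{\mathbb E[U_L]^2}{\mathbb E[U_L(e+yU_L)]}\ge\frac{y}{8\,(e+2y\eta^L)}.$$

If $L\le\sqrt D$, then $y\eta^L\le e^{C_1}y$. If $L>\sqrt D$, then $y\eta^L\le D\,(3/5)^{\sqrt D}$, which is bounded by an absolute constant. In both cases $\mathbb E[\mathcal S_L]$ is at least a positive absolute constant times $\min\{1,y\}$.

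For $D<D_0$, we have $2\mathcal S\le\mathcal F\le c_0D_0$, so (9) applies once $c_0\le2s_1/D_0$. Taking $c_0$ below all the constants required above, and below $s_0$, completes the proof. ∎

### A.5 Proof of Corollary 1 and comparison with (1)

*Proof of Corollary 1.* By Theorem 2(a), $\mathcal F\rho^L\le2\varepsilon$ is sufficient for $\mathbb E[\mathcal S_L]\le\varepsilon$. By Theorem 2(b) and $\varepsilon<c_0$, the condition $c_0\mathcal F\rho^L\le\varepsilon$ is necessary. Since $\log(1/\rho)\ge\log2$, this proves the first formula.

The upper bound in the second formula follows from $\mathbb E[\mathcal S_L]\le\frac e2e^{2s}2^{-L}$. For the lower bound, take

$$\lambda_1=e^{-2s},\qquad \lambda_2=\dots=\lambda_D=1+\frac{1-\lambda_1}{D-1}.$$

Then $\mathcal S\le s$, and

$$1\le\tfrac12e^{2s}\le\frac{(1-\lambda_1)^2}{\lambda_1}\le\mathcal F\le e^{2s}.$$

The first formula thus applies for all large $D$. Letting $D\to\infty$, so that $\rho_D\to1/2$, gives the claim. ∎

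*Comparison with (1).* Put $g=e^{-2\mathcal S/D}$. The rate in [1, Theorem 3] is

$$\gamma=1+\frac{D}{4\mathcal S}\log\big(1-w(1-g)\big),\qquad w=\frac{D^2}{(D-1)(D+2)}\cdot\frac{1-\sqrt{1-g^D}}{1+\sqrt{1-g^D}} .$$

Here $0\le w\le g^D=e^{-2\mathcal S}$. Concavity of the logarithm gives $\log(1-w+wg)\ge w\log g$. Hence

$$\gamma\ge1-\tfrac w2\ge1-\tfrac12e^{-2\mathcal S}.$$

It follows that $\log(1/\gamma)\le e^{-2\mathcal S}$. So $\gamma^L\mathcal S\le\varepsilon$ requires $L\ge e^{2\mathcal S}\log(\mathcal S/\varepsilon)$.

### A.6 Proof of Theorem 3

We reduce the theorem to matching two lists of singular values. The next lemma, in the spirit of [12], lets us prescribe them. Write $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of a matrix.

**Lemma 6.** *Let $G,G'\in\mathbb R^{n\times n}$ be invertible. For every sufficiently large $t\ge1$ there is a positive diagonal $\Lambda$ with $\sigma_i(G\Lambda G')=t^{n-i}$ for all $i$.*

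*Proof.* Put $m_-=\sigma_n(G)\sigma_n(G')$ and $m_+=\sigma_1(G)\sigma_1(G')$. Let $t\ge m_+/m_-$ and $\mu_i=t^{n-i}$. Every $d$ in the box $\prod_i[\mu_i/m_+,\ \mu_i/m_-]$ satisfies $d_1\ge\dots\ge d_n>0$. The min–max principle therefore gives

$$\tau_i(d):=\frac{\sigma_i(G\operatorname{Diag}(d)\,G')}{d_i}\in[m_-,m_+].$$

So $d\mapsto(\mu_i/\tau_i(d))_i$ maps the box continuously into itself. By Brouwer's theorem it has a fixed point $d$, and $\Lambda=\operatorname{Diag}(d)$ has the required property. ∎

*Proof of Theorem 3.* Write $Q=Q_2$. The matrices $Q_{pa}Q_{pa}^\top=I-Q_{pp}Q_{pp}^\top$ and $Q_{ap}^\top Q_{ap}=I-Q_{pp}^\top Q_{pp}$ have the same determinant, so $Q_{ap}$ is invertible as well.

**The first block.** Block Cholesky factorization gives

$$Q_1\Sigma Q_1^\top=N(T_0)\,(G_p^2\oplus G_a^2)\,N(T_0)^\top$$

with symmetric positive definite $G_p,G_a$. Take $N(T)(I\oplus\Lambda_1)N(-T_0)$ as the first coupling matrix, with $T$ and $\Lambda_1$ still to be chosen. After this coupling and the rotation $Q$, the covariance is

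$$\Gamma=(QG)(QG)^\top,\qquad G=N(T)\,(G_p\oplus\Lambda_1G_a).$$

**The second block.** It suffices to arrange that

$$\Gamma_{pp}=I,\qquad(\Gamma^{-1})_{aa}=\Lambda_2^2\tag{11}$$

for some positive diagonal $\Lambda_2$. Indeed, the Schur complement of $\Gamma_{pp}$ is then $\Lambda_2^{-2}$, and the coupling $(I\oplus\Lambda_2)N(-\Gamma_{ap})$ maps $\Gamma$ to $I$.

**Solving (11).** Substitute

$$Z=(\Lambda_1G_a)^{-1}\,(T+Q_{pa}^{-1}Q_{pp})\,G_p .$$

For fixed $\Lambda_1$, the map $T\mapsto Z$ is a bijection of $\mathbb R^{n\times n}$. Orthogonality of $Q$ gives $Q_{aa}=-Q_{ap}(Q_{pa}^{-1}Q_{pp})^\top$. Multiplying out, the passive rows of $QG$ and the active rows of $(QG)^{-\top}=QG^{-\top}$ are, respectively,

$$Q_{pa}\Lambda_1G_a\begin{pmatrix}Z&I\end{pmatrix}\qquad\text{and}\qquad Q_{ap}G_p^{-1}\begin{pmatrix}I&-Z^\top\end{pmatrix}.$$

Hence (11) is equivalent to

$$I+ZZ^\top=M_1M_1^\top,\qquad I+Z^\top Z=M_2M_2^\top,\tag{12}$$

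where $M_1=G_a^{-1}\Lambda_1^{-1}Q_{pa}^{-1}$ and $M_2=G_pQ_{ap}^{-1}\Lambda_2$.

Apply Lemma 6 twice with the same large $t$. This yields $\Lambda_1,\Lambda_2$ for which $M_1$ and $M_2$ both have the singular values $\mu_i=t^{n-i}\ge1$. Write $M_jM_j^\top=O_j\operatorname{Diag}(\mu_i^2)\,O_j^\top$ with orthogonal $O_j$. Then

$$Z=O_1\operatorname{Diag}\Big(\sqrt{\mu_i^2-1}\Big)\,O_2^\top$$

solves (12).

**The condition on $Q$.** The first $n$ rows of a Haar matrix have the law of $(\Xi\Xi^\top)^{-1/2}\Xi$, where $\Xi\in\mathbb R^{n\times2n}$ has independent standard normal entries. The right half of $\Xi$ is almost surely invertible, and hence so is $Q_{pa}$. For the permutation that swaps the halves, $Q_{pa}=I$. ∎
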